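\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\conv}{\mathrm{conv}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Convergence Proof for Cyclic Coordinate Descent on Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithms PolyCD and PolyCDwA of Mazumder and Wang minimize a smooth convex function on a polytope by visiting its vertices in cyclic order. Both converge at the rate $O(1/t)$, and PolyCDwA, which allows away steps, converges linearly under strong convexity. We derive these results, for both step-size rules at once, from a single telescoping inequality. The proof follows an auxiliary feasible sequence through one cycle and does not track the change in the gradient. It is self-contained and gives smaller constants. It also uses convexity and smoothness only on the polytope, whereas the original analysis of exact line search relies on an inequality that can fail under these hypotheses.
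\end{abstract}

\section{Introduction}

Cyclic coordinate descent (CD) is one of the oldest methods in optimization, and its inexpensive steps keep it in wide use \cite{wright}. In its classical form it needs a constraint set that is a Cartesian product. Mazumder and Wang \cite{mw} adapted it to the problem
\begin{equation}\label{problem}
\min~ f(x) \quad \text{s.t.}~ x\in S,
\end{equation}
where $f$ is smooth and convex and $S\subseteq\R^d$ is a polytope with vertices $v^1,\dots,v^M$. Their polyhedral coordinate descent method (PolyCD) steps toward each vertex in turn, and its variant PolyCDwA may also step away from the vertex. Their main theorem \cite[Theorem 3.2]{mw} gives a global linear rate for PolyCDwA when $f$ is strongly convex. They also prove sublinear rates for both methods when $f$ is convex.

The difficulty is that the optimality conditions for different vertices hold at different iterates. The proof in \cite{mw} carries these conditions to the end of the cycle and bounds the resulting errors. For the linear rate, it selects two vertices, splits their Frank-Wolfe pairwise gap into four terms, and distinguishes cases by the order in which the two vertices are visited. This is done separately for each step-size rule.

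In this paper, we use each optimality condition only at the iterate where it holds. Let $x_0,\dots,x_M$ be the iterates of one cycle, let $x^*$ be an optimal solution, and let $s>0$ be small. We write down points $y_i\in S$, each close to $x_i$, with
\[
y_0=(1-s)x_0+sx^* \qquad\text{and}\qquad y_M=x_M .
\]
With exact line search, the optimality condition of step $i$ gives $\la\nabla f(x_i),y_i-y_{i-1}\ra\le0$, and hence
\[
f(y_i)\le f(y_{i-1})+\tfrac L2\|y_i-x_i\|^2 ,
\]
where $L$ is the smoothness constant. Up to an error of order $s^2$, one cycle is therefore as good as moving a fraction $s$ of the way to $x^*$. This is Lemma~\ref{lem:cycle}, which also covers gradient steps. The sublinear rates follow at once. The linear rate needs one more lemma, a known fact about polytopes that we prove in a few lines. These two lemmas take the place of the thirteen in \cite{mw}.

\subsection{Related literature}

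We know of no proof of these theorems other than the one in \cite{mw}. Below we describe the closest work and the ideas we borrow.

\subsubsection{Frank-Wolfe methods}

The recursion behind our sublinear rates, and its solution with $s=2/(t+2)$, are standard for the Frank-Wolfe (FW) method \cite{fw,jaggi}. A recursion of the same type holds per cycle for the cyclic block FW method on product sets \cite{bps}. Lacoste-Julien and Jaggi \cite{lj} proved a global linear rate for FW with away steps in terms of the pyramidal width, which Pe\~na and Rodr\'iguez \cite{pr} identified with the facial distance; see \cite{wpp} for further developments. Our Lemma~\ref{lem:poly} is a form of a result of Gutman and Pe\~na \cite[Proposition 1]{gp}, which is quoted in \cite{mw}. Their proof uses linear programming duality. Ours chooses a decomposition that moves as little weight as possible, a device used by Garber and Hazan \cite{gh} for a related bound.

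\subsubsection{Coordinate descent methods}

Rates for cyclic CD are usually obtained by combining sufficient decrease with a bound on the change of the gradient during a cycle \cite{lt,bt,hong}. The analysis in \cite{mw} has this form, as do recent analyses of two-coordinate descent \cite{ly} and of box-constrained quadratics \cite{gi}. We compare function values instead. Comparison with the point $(1-s)x+sx^*$ is familiar from full-gradient methods \cite{nesterov}, and treating exact and gradient steps together through an upper model of $f$ follows \cite{rhl,hong}. From \cite{mw} we keep two ideas: to compare the weights of $x^*$ with the weights at the end of the cycle, and to note that a vertex with positive final weight was not dropped at its own step. The new ingredient is the sequence $y_0,\dots,y_M$.

\subsection{Notations and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\Delta_M$ for the standard simplex in $\R^M$, and $D$ for the diameter of $S$. We assume $M\ge2$, as otherwise $S$ is a point. With $A:=[v^1,\dots,v^M]$, a \emph{weight vector} of $x\in S$ is any $\lambda\in\Delta_M$ such that $A\lambda=x$. We fix a solution $x^*$ of \eqref{problem} and put $f^*:=f(x^*)$.

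A differentiable $f$ is \emph{$L$-smooth on $S$} if $\nabla f$ is $L$-Lipschitz on $S$. Integrating along a segment then gives
\begin{equation}\label{descent}
f(y)\le f(x)+\la\nabla f(x),y-x\ra+\tfrac L2\|y-x\|^2\qquad\forall\, x,y\in S.
\end{equation}
It is \emph{$\mu$-strongly convex on $S$} if the reverse inequality holds with $\mu>0$ in place of $L$. When both properties hold, $\mu\le L$.

Sections~\ref{sec:polycd} and \ref{sec:away} recall the two algorithms and state the theorems, numbered as in \cite{mw}. Appendix~\ref{app:sub} proves the telescoping inequality and the sublinear rates, Appendix~\ref{app:lin} the linear rate, and Appendix~\ref{app:tech} the lemma on polytopes.

\section{Polyhedral coordinate descent (PolyCD)}\label{sec:polycd}

Algorithm~\ref{alg:1} is the basic method of \cite{mw}. The index $t$ counts cycles, and $i$ is the vertex being visited.

\begin{algorithm}[H]
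\caption{PolyCD \cite{mw}}\label{alg:1}
\begin{algorithmic}
\STATE Input: $x^0\in S$.
\FOR{$t=0,1,2,\dots$}
\STATE Put $x^{t,0}=x^t$. For $i=1,\dots,M$, pick $\alpha_{t,i}\in I_{t,i}:=[0,1]$ and put
\begin{equation}\label{update}
x^{t,i}=x^{t,i-1}+\alpha_{t,i}(v^i-x^{t,i-1}).
\end{equation}
\STATE Put $x^{t+1}=x^{t,M}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The step size is given either by exact line search,
\begin{equation}\label{ls}
\alpha_{t,i}\in\argmin_{\alpha\in I_{t,i}}~ f\big(x^{t,i-1}+\alpha(v^i-x^{t,i-1})\big),
\end{equation}
or by a one-dimensional gradient step,
\begin{equation}\label{gs}
\alpha_{t,i}\in\argmin_{\alpha\in I_{t,i}}\Big\{\alpha\la\nabla f(x^{t,i-1}),v^i-x^{t,i-1}\ra+\frac{L\alpha^2}{2}\|v^i-x^{t,i-1}\|^2\Big\}.
\end{equation}
Ties may be broken arbitrarily.

\subsection{Convergence guarantees}

\begin{theorem}[Sublinear rate]\label{thm:1}
Let $f$ be convex and $L$-smooth on $S$. For every $t\ge1$, the iterates of Algorithm~\ref{alg:1} satisfy:

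(1) under rule \eqref{ls}, $\;f(x^t)-f^*\le 2MLD^2/(t+2)$;

(2) under rule \eqref{gs}, $\;f(x^t)-f^*\le 4MLD^2/(t+2)$.
\end{theorem}

This implies \cite[Theorem 2.1]{mw}, where the bounds are $\max\{f(x^1)-f^*,\,cMLD^2\}/t$ with $c=4$ and $c=16$, respectively.

\section{PolyCD with away steps (PolyCDwA)}\label{sec:away}

Algorithm~\ref{alg:2} stores a weight vector $\lambda^{t,i}$ of $x^{t,i}$ and admits negative step sizes. The smallest one allowed, $-\gamma_{t,i}$, brings the weight of $v^i$ to zero. Rules \eqref{ls} and \eqref{gs} are now applied on the larger interval $I_{t,i}$.

\begin{algorithm}[H]
\caption{PolyCDwA \cite{mw}}\label{alg:2}
\begin{algorithmic}
\STATE Input: $x^0\in S$ and a weight vector $\lambda^{0,0}$ of $x^0$.
\FOR{$t=0,1,2,\dots$}
\STATE Put $x^{t,0}=x^t$.
\FOR{$i=1,\dots,M$}
\STATE Put $\gamma_{t,i}=\lambda_i^{t,i-1}/(1-\lambda_i^{t,i-1})\in[0,\infty]$ and pick $\alpha_{t,i}\in I_{t,i}:=[-\gamma_{t,i},1]\cap\R$.
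\STATE Define $x^{t,i}$ by \eqref{update} and, with $e_i$ the $i$-th unit vector of $\R^M$, put
\begin{equation}\label{weights}
\lambda^{t,i}=(1-\alpha_{t,i})\lambda^{t,i-1}+\alpha_{t,i}e_i .
\end{equation}
\ENDFOR
\STATE Put $x^{t+1}=x^{t,M}$ and $\lambda^{t+1,0}=\lambda^{t,M}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Computational guarantees}

Away steps do not affect the guarantee for convex objectives.

\begin{theorem}[Convex, sublinear rate]\label{thm:2}
Let $f$ be convex and $L$-smooth on $S$. Then both bounds of Theorem~\ref{thm:1} hold for the iterates of Algorithm~\ref{alg:2}.
\end{theorem}

The linear rate involves the facial distance \cite{pr}
\[
\psi_S:=\min_F~\mathrm{dist}\big(F,\ \conv\{v^j: v^j\notin F\}\big),
\]
where $F$ ranges over the faces of $S$ other than $\emptyset$ and $S$. It satisfies $0<\psi_S\le D$.

\begin{theorem}[Strongly convex, linear rate]\label{thm:3}
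Let $f$ be $L$-smooth and $\mu$-strongly convex on $S$, and put $K:=MLD^2/(\mu\psi_S^2)$. For every $t\ge0$, the iterates of Algorithm~\ref{alg:2} satisfy:

(1) under rule \eqref{ls}, $\;f(x^t)-f^*\le\big(1-\frac1{8K}\big)^t\,(f(x^0)-f^*)$;

(2) under rule \eqref{gs}, $\;f(x^t)-f^*\le\big(1-\frac1{16K}\big)^t\,(f(x^0)-f^*)$.
\end{theorem}

The contraction factors in \cite[Theorem 3.2]{mw} are $G/(1+G)$ and $G'/(1+G')$, with $G=1+9K$ and $G'=2+16K$. They equal $1-\frac1{9K+2}$ and $1-\frac1{16K+3}$, so Theorem~\ref{thm:3} implies that result.

Our hypotheses are exactly those stated in \cite{mw}, and they concern $f$ only on $S$. The line-search proofs there use the inequality
\[
f(y)\ge f(x)+\la\nabla f(x),y-x\ra+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2
\]
(see \cite[Lemma C.1]{mw}). It is valid when $f$ is convex and $L$-smooth on all of $\R^d$. However, Drori \cite[Proposition 2.1]{drori} showed that it can fail for a smooth convex function on a half-plane, and so also on a polygon containing the two offending points. We do not use this inequality, and thus confirm the theorems of \cite{mw} in their stated generality.

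\appendix

\section{Proof of Theorems \ref{thm:1} and \ref{thm:2}}\label{app:sub}

Fix a cycle $t$ of either algorithm, and write $x_i:=x^{t,i}$ and $h_t:=f(x^t)-f^*$. To treat the two rules together, define
\[
\begin{array}{lll}
\kappa:=1, & q_i(u):=f(u) & \text{under \eqref{ls}},\\[3pt]
\kappa:=2, & q_i(u):=f(x_{i-1})+\la\nabla f(x_{i-1}),u-x_{i-1}\ra+\frac L2\|u-x_{i-1}\|^2 & \text{under \eqref{gs}}.
\end{array}
\]
In both cases $q_i$ is convex and $L$-smooth on $S$. By \eqref{descent} and the convexity of $f$,
\begin{equation}\label{model}
f(u)\le q_i(u)\le f(u)+\tfrac{(\kappa-1)L}{2}\|u-x_{i-1}\|^2\qquad\forall\,u\in S .
\end{equation}
The point $x_i$ minimizes $q_i$ on a segment containing $x_{i-1}$ and $v^i$. Hence the affine function $r_i(u):=\la\nabla q_i(x_i),u-x_i\ra$ satisfies
\begin{equation}\label{opt}
r_i(x_i)=0,\qquad r_i(x_{i-1})\ge0,\qquad r_i(v^i)\ge0 .
\end{equation}

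Case (a) of the next lemma gives the sublinear rates, and case (b) gives the linear rate.

\begin{lemma}\label{lem:cycle}
Let $f$ be convex and $L$-smooth on $S$, and let $\lambda^*$ be any weight vector of $x^*$. Suppose that either

(a) $w=0\in\R^M$ and $s\in[0,1]$, or

(b) Algorithm~\ref{alg:2} is used, $w=\lambda^{t,M}$ and $s\in[0,\frac12]$.

\noindent For $0\le i\le M$, define
\begin{equation}\label{d}
d_i:=\sum_{j\le i}w_j(v^j-x_i)+\sum_{j>i}\lambda^*_j(v^j-x_i).
\end{equation}
Then
\[
h_{t+1}\le(1-s)h_t+\frac{\kappa MLs^2}{2}\max_{0\le i\le M}\|d_i\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
We first check that $w_i\,r_i(v^i)=0$ for $1\le i\le M$. If $w_i>0$, we are in case (b). Then $\alpha_{t,i}\ne-\gamma_{t,i}$, because that step would make the $i$-th weight zero and the later steps \eqref{weights} of the cycle only rescale it. So either $\alpha_{t,i}=1$ and $x_i=v^i$, or $\alpha_{t,i}$ is interior to $I_{t,i}$ and the derivative of $q_i$ along the segment vanishes at $x_i$. Either way, $r_i(v^i)=0$.

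Now put
\[
y_i:=x_i+sd_i=c_ix_i+s\sum_{j\le i}w_jv^j+s\sum_{j>i}\lambda_j^*v^j,
\qquad c_i:=1-s\sum_{j\le i}w_j-s\sum_{j>i}\lambda_j^* .
\]
The range of $s$ ensures $c_i\ge0$, so this is a convex combination and $y_i\in S$. Also $y_0=(1-s)x_0+sx^*$ and $y_M=x_M$. Since $r_i$ is affine, \eqref{opt} and $w_i\,r_i(v^i)=0$ give
\[
r_i(y_{i-1})-r_i(y_i)=c_{i-1}\,r_i(x_{i-1})+s(\lambda_i^*-w_i)\,r_i(v^i)\ge0 .
\]
Using the smoothness of $q_i$, then this inequality, then the convexity of $q_i$, we get
\[
q_i(y_i)-\tfrac L2\|y_i-x_i\|^2\le q_i(x_i)+r_i(y_i)\le q_i(x_i)+r_i(y_{i-1})\le q_i(y_{i-1}).
\]
By \eqref{model}, it follows that
\[
f(y_i)\le f(y_{i-1})+\tfrac{Ls^2}{2}\big(\|d_i\|^2+(\kappa-1)\|d_{i-1}\|^2\big).
\]
Sum over $i=1,\dots,M$, and use $f(y_M)=f^*+h_{t+1}$ and $f(y_0)\le f^*+(1-s)h_t$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:1} and \ref{thm:2}]
In case (a) we have $\|d_i\|\le D$. With $C:=\kappa MLD^2$, Lemma~\ref{lem:cycle} gives $h_{t+1}\le(1-s)h_t+Cs^2/2$ for all $s\in[0,1]$. Taking $s=1$ shows $h_1\le C/2\le 2C/3$. If $h_t\le2C/(t+2)$, then taking $s=2/(t+2)$ shows
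\[
h_{t+1}\le\frac{2C(t+1)}{(t+2)^2}\le\frac{2C}{t+3}.
\]
By induction, $h_t\le 2C/(t+2)$ for all $t\ge1$.
\end{proof}

\section{Proof of Theorem \ref{thm:3}}\label{app:lin}

We keep the notation of Appendix~\ref{app:sub}, take $w=\lambda^{t,M}$, and bound $\|d_i\|$. Put $\delta:=h_t-h_{t+1}$ and $N:=\kappa K$. Since $\mu\le L$ and $\psi_S\le D$, we have $N\ge M$.

By Lemma~\ref{lem:poly} with $x=x_M$ and $y=x^*$, we can choose $\lambda^*$ so that $\lambda^*-w=\eta(b-a)$, where $a,b\in\Delta_M$ and $0\le\eta\le\|x_M-x^*\|/\psi_S$. As $w$ is a weight vector of $x_M$, \eqref{d} becomes
\[
d_i=(x_M-x_i)+\eta\sum_{j>i}(b_j-a_j)(v^j-x_i).
\]
The sum is the difference of $x_i+\sum_{j>i}b_j(v^j-x_i)$ and $x_i+\sum_{j>i}a_j(v^j-x_i)$, which both lie in $S$. Therefore
\begin{equation}\label{dbound}
\|d_i\|\le\|x_M-x_i\|+\eta D\le\frac{D}{\psi_S}\big(\|x_M-x_i\|+\|x_M-x^*\|\big).
\end{equation}

Strong convexity controls both distances. Under either rule $q_k$ is $\mu$-strongly convex, so \eqref{model} and \eqref{opt} give
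\[
f(x_{k-1})-f(x_k)\ge q_k(x_{k-1})-q_k(x_k)\ge\tfrac\mu2\|x_k-x_{k-1}\|^2\qquad(1\le k\le M).
\]
In particular $\delta\ge0$. Likewise, the optimality of $x^*$ gives $h_{t+1}\ge\frac\mu2\|x_M-x^*\|^2$. Hence
\[
\|x_M-x_i\|^2\le M\sum_{k=1}^M\|x_k-x_{k-1}\|^2\le\frac{2N\delta}{\mu},
\qquad
\|x_M-x^*\|^2\le\frac{2h_t}{\mu}.
\]
Substituting into \eqref{dbound} and using $(\sigma+\tau)^2\le3\sigma^2+\frac32\tau^2$, we obtain
\[
\frac{\kappa ML}{2}\|d_i\|^2\le N\big(\sqrt{N\delta}+\sqrt{h_t}\big)^2\le N\big(3N\delta+\tfrac32h_t\big).
\]
Lemma~\ref{lem:cycle}(b) with $s=1/(3N)\le\frac12$ now yields
\[
\frac{h_t}{3N}\le\delta+\frac{1}{9N}\big(3N\delta+\tfrac32h_t\big)=\frac{4\delta}{3}+\frac{h_t}{6N}.
\]
Thus $\delta\ge h_t/(8N)$, that is, $h_{t+1}\le\big(1-\frac{1}{8\kappa K}\big)h_t$ for every $t\ge0$. This proves part (1) with $\kappa=1$ and part (2) with $\kappa=2$. \qed

\section{A technical result}\label{app:tech}

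\begin{lemma}[cf.\ {\cite[Proposition 1]{gp}}]\label{lem:poly}
Let $x,y\in S$ and let $w$ be a weight vector of $x$. Then $y$ has a weight vector of the form $w+\eta(b-a)$, where $a,b\in\Delta_M$ and $0\le\eta\le\|x-y\|/\psi_S$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
If $x=y$, take $\eta=0$. Otherwise, in the compact set of weight vectors of $y$, choose $\lambda$ minimizing $\eta:=\frac12\|\lambda-w\|_1>0$. Let $\eta b$ and $\eta a$ be the positive and negative parts of $\lambda-w$. The entries of $\lambda-w$ sum to zero, so $a,b\in\Delta_M$. Moreover, $w-\eta a\ge0$ and $y-x=\eta(Ab-Aa)$.

Let $F$ be the face of $S$ that contains $Ab$ in its relative interior. Suppose that $a_j>0$ for some $v^j\in F$. For small $\epsilon>0$ the point $z:=Ab+\epsilon(Ab-v^j)$ lies in $F$, so $Ab=(z+\epsilon v^j)/(1+\epsilon)$ has a weight vector $b'$ with $b'_j>0$. Then $w+\eta(b'-a)$ is a weight vector of $y$, and $\|b'-a\|_1<2$ because $a_j$ and $b'_j$ are both positive. This contradicts the choice of $\lambda$.

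Hence $Aa\in\conv\{v^j:v^j\notin F\}$. In particular $F\ne S$, and $\|y-x\|=\eta\|Ab-Aa\|\ge\eta\psi_S$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bps} A.~Beck, E.~Pauwels and S.~Sabach. The cyclic block conditional gradient method for convex optimization problems. \emph{SIAM J. Optim.} 25 (2015).

\bibitem{bt} A.~Beck and L.~Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.} 23 (2013).

\bibitem{drori} Y.~Drori. On the properties of convex functions over open sets. arXiv:1812.02419.

\bibitem{fw} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3 (1956).

\bibitem{gh} D.~Garber and E.~Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. \emph{SIAM J. Optim.} 26 (2016).

\bibitem{gi} E.~Gladin and E.~Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240.

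\bibitem{gp} D.~H. Gutman and J.~F. Pe\~na. The condition of a function relative to a polytope. arXiv:1802.00271.

\bibitem{hong} M.~Hong, X.~Wang, M.~Razaviyayn and Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. \emph{Math. Program.} 163 (2017).

\bibitem{jaggi} M.~Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem{lj} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In \emph{NIPS}, 2015.

\bibitem{ly} J.~Lee and S.~Yun. Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460.

\bibitem{lt} Z.-Q. Luo and P.~Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Ann. Oper. Res.} 46 (1993).

\bibitem{mw} R.~Mazumder and H.~Wang. A cyclic coordinate descent method for convex optimization on polytopes. arXiv:2303.07642.

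\bibitem{nesterov} Yu.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.} 140 (2013).

\bibitem{pr} J.~Pe\~na and D.~Rodr\'iguez. Polytope conditioning and linear convergence of the Frank-Wolfe algorithm. \emph{Math. Oper. Res.} 44 (2019).

\bibitem{rhl} M.~Razaviyayn, M.~Hong and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. \emph{SIAM J. Optim.} 23 (2013).

\bibitem{wpp} E.~Wirth, J.~Pe\~na and S.~Pokutta. Fast convergence of Frank-Wolfe algorithms on polytopes. arXiv:2406.18789.

\bibitem{wright} S.~J. Wright. Coordinate descent algorithms. \emph{Math. Program.} 151 (2015).

\end{thebibliography}

\end{document}
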